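# Random Hadamard Is Optimal: A Sharp 2 ln d Threshold for Learning Quantization Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit language models are usually rotated before they are quantized, so that no coordinate of a weight or activation vector is an outlier. In dimension $d$, a random Hadamard rotation brings the squared peak-to-RMS ratio down to at most about $2\ln d$, while the ideal value is $1$. Many methods try to close this gap by learning the rotation. We prove that, in the worst case, no efficient method can improve even the constant $2$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm attains $(2-\varepsilon)\ln d$. This holds even if some rotation is promised to map every data vector to a vertex of the cube, and even if the algorithm may output any invertible linear transform. For rotations, the same threshold holds for the exact round-to-nearest error from $\log_2\ln d+O_\varepsilon(1)$ bits on. This settles, in that range, the approximability of the rotation subproblem of RoSTE. Our construction also gives tight NP-hardness, under randomized reductions, for the diameter of a symmetric polytope.

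## 1. Introduction

A uniform quantizer sets its step size from the largest coordinate of its input, so one outlier degrades all the other coordinates. The standard remedy is to apply an orthogonal matrix first (Chee et al., 2023; Tseng et al., 2024; Ashkboos et al., 2024). This leaves the full-precision network unchanged and makes the rotation a free design variable.

RoSTE (Wei et al., 2025) treats that variable through a bilevel program. Its upper level fine-tunes the weights, and its lower level seeks the rotation with the least quantization error. Wei et al. regard the lower level as too difficult to solve, and argue that a random Walsh–Hadamard matrix is an approximate solution for all data. They support this with an upper bound that loses a logarithmic factor. Other work spends considerable computation on optimizing the rotation, or a more general transform, instead.

These approaches raise one question: **when a much better rotation exists, can an efficient algorithm find anything better than a random one?** We show that in the worst case it cannot. Our contributions are the following.

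- **A sharp threshold.** It is hard to distinguish data that one rotation maps into $\{\pm1\}^d$ from data on which every rotation leaves a squared peak-to-RMS ratio of $(2-\varepsilon)\ln d$ (Theorem 4.1). The random Hadamard rotation, which never looks at the data, therefore has the best possible guarantee up to a factor $1+o(1)$.
- **All linear transforms, and exact rounding.** The lower bound covers every invertible transform, including channel scalings and whitening. For rotations it also covers the round-to-nearest objective of RoSTE itself (Theorem 4.3).
- **A consequence in convex geometry.** The diameter of a symmetric polytope with $N$ pairs of facets is NP-hard to approximate within $\sqrt{(2-\varepsilon)\ln N}$, under randomized reductions (Theorem 5.1). This matches the semidefinite bound of Nemirovski et al. (1999), including the constant.

### 1.1 Related Works

**Learned transforms.** SpinQuant (Liu et al., 2024) learns rotations by gradient descent. OptRot (Gadhikar et al., 2025) minimizes a fourth-power proxy for outliers. ConQuR (Thrash et al., 2026) aligns activations with the corners of a cube, which is exactly what our promise makes possible. SmoothQuant (Xiao et al., 2023) and FlatQuant (Sun et al., 2024) use non-orthogonal transforms.

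**Guarantees.** The logarithmic upper bound is standard (Tseng et al., 2024; Wei et al., 2025, Proposition 4.4), and Sao et al. (2026) attain a logarithmic factor deterministically. Ben-Basat et al. (2026) and Feng et al. (2026) compare Hadamard transforms with uniformly random rotations. We know of no earlier matching computational lower bound.

**Hardness of approximation.** For polytope diameter and width, the strongest earlier results we know exclude constant factors (Brieden, 2002) and, for width under a quasi-polynomial assumption, a factor $(\log N)^c$ for some $c>0$ (Varadarajan et al., 2007).

We borrow several ideas. Our sampler is related to the partition systems used for set cover (Lund and Yannakakis, 1994; Feige, 1998). Permuting colors to obtain many disjoint solutions comes from Feige et al. (2002). Decoding labels from the coordinates of a vector is common in geometric hardness proofs (Guruswami et al., 2016). The new steps are a Gaussian tail lower bound with the sharp exponent in every direction, and its conversion into a bound on the maximum over the rows of an arbitrary matrix.

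## 2. Preliminary

### 2.1 Quantization after a Transform

Let $L=2^{b-1}-1$. The symmetric $b$-bit quantizer is
$$Q(y)=s(y)\,\lfloor y/s(y)\rceil,\qquad s(y)=\|y\|_\infty/L .$$
Let $x_1,\dots,x_N\in\mathbb R^d$ be weight channels or token activations. For one layer and this quantizer, the lower-level objective of RoSTE is, up to normalization,
$$\mathcal E(R)=\frac1{Nd}\sum_{j}\|Q(Rx_j)-Rx_j\|^2,\qquad R\in O(d).$$
For an invertible matrix $T$, define the **outlier factor**
$$\Phi(T)=\|T^{-1}\|_F^2\;\frac{\sum_j\|Tx_j\|_\infty^2}{\sum_j\|x_j\|^2}.$$
When rounding errors are independent and uniform, as under subtractive dithering, the relative squared error of $T^{-1}Q(Tx)$ is $\Phi(T)/(12L^2)$. For a rotation, $\Phi$ is the squared peak-to-RMS ratio, so $\Phi\ge1$.

Let $H$ be the orthogonal Walsh–Hadamard matrix and $D$ a diagonal matrix of random signs. If $\|x\|^2=d$, Hoeffding's inequality gives $\mathbb P(\|HDx\|_\infty^2>u)\le 2de^{-u/2}$. Integrating shows that, for all data,
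$$\mathbb E\,\Phi(HD)\le 2\ln(2d)+2. \tag{1}$$

### 2.2 Projection Games

A projection game consists of a bipartite multigraph $(U,V,\mathcal C)$ without isolated vertices, label sets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each constraint $e=(u,v)\in\mathcal C$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of constraints that a labeling satisfies.

The **$k$-fold coloring game** of a loopless multigraph is defined as follows. A vertex $u\in U$ is a $k$-tuple of edges. Its label gives the two ends of each edge distinct colors from $\{1,2,3\}$, so $|\Sigma_U|=6^k$. A constraint selects one end of each edge. The selected tuple is $v$, and $\pi_e$ reads off its colors.

**Fact 2.1** (Petrank, 1994; Raz, 1998). *There are $\rho<1$ and a polynomial-time map from 3SAT formulas to loopless multigraphs whose number of edges is a power of two, with the following property. Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, the $k$-fold coloring game has value at most $\rho^k$ for all $k$.*

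Indeed, Petrank's theorem gives graphs that are either 3-colorable or have a constant fraction of monochromatic edges in every coloring. Duplicating some edges to reach a power of two at most halves that fraction. Raz's parallel repetition theorem then applies.

**Fact 2.2** (Dinur and Steurer, 2014). *For every $c>0$, it is NP-hard to distinguish projection games of size $n$, with alphabets of size at most $n$, that have value $1$ from those that have value at most $(\log n)^{-c}$.*

## 3. Proposed Reduction

Fix a projection game, and let $p_u$ be the fraction of constraints incident to $u$. We work in dimension $m=|U||\Sigma_U|$, with one basis vector $\mathbf e_{u,a}$ for each vertex and label.

> **Algorithm 1: sampling one block $z\in\mathbb R^m$**
> 1. Let $v$ be the right end of a uniformly random constraint.
> 2. For each $\tau\in\Sigma_V$ independently, draw a uniformly random constraint $e_\tau=(u_\tau,v)$ incident to $v$.
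> 3. With independent uniform signs $\xi_{\tau,a}$, output
> $$z=\sum_{\tau\in\Sigma_V}\ p_{u_\tau}^{-1/2}\sum_{a\in\pi_{e_\tau}^{-1}(\tau)}\xi_{\tau,a}\,\mathbf e_{u_\tau,a}.$$

Consider a direction supported on one label per vertex. If all neighbors of $v$ project to the same label, exactly one $\tau$ contributes to its inner product with $z$. If they disagree widely, many $\tau$ contribute independently, and large values occur.

**Proposition 3.1.** *The vector $z$ is symmetric and $\mathbb E zz^\top=I$. If the game has value $1$, some unit vector $r$ satisfies $|\langle r,z\rangle|=1$ always.*

*For the coloring games of Fact 2.1, $\|z\|^2=m$ always. If the graph is 3-colorable, some $R_0\in O(m)$ satisfies $R_0z\in\{\pm1\}^m$ always.*

Appendix A contains the proof.

To form a data vector from a coloring game, fix a large constant $K$ and let $d$ be the power of two in $[m^K,2m^K)$. Put
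$$x=(z_1,\dots,z_{\lfloor d/m\rfloor},\ \text{padding})\in\mathbb R^d. \tag{2}$$
The $z_B$ are independent copies of $z$, and the padding is one more block of fewer than $m$ independent signs. Then $\|x\|^2=d$ and $\mathbb Exx^\top=I$. The reduction outputs $N=d^5$ independent copies of $x$.

## 4. Theoretical Results

**Theorem 4.1.** *For every $\varepsilon>0$, there is a randomized reduction running in time $n^{O(\log\log n)}$ that maps a 3SAT formula of size $n$ to vectors $x_1,\dots,x_N\in\mathbb Z^d$. The dimension $d$ is a power of two, $\|x_j\|^2=d$ for all $j$, and the following hold for large $n$.*

1. *If the formula is satisfiable, some $R\in O(d)$ has $Rx_j\in\{\pm1\}^d$ for all $j$. In particular, $\Phi(R)=1$.*
2. *If it is unsatisfiable, then with probability at least $0.9$, every invertible $T$ has $\Phi(T)\ge(2-\varepsilon)\ln d$.*

**Corollary 4.2.** *Suppose a randomized polynomial-time algorithm, given data that some rotation maps into $\{\pm1\}^d$, returns an invertible $T$ with $\Phi(T)\le(2-\varepsilon)\ln d$ with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$. If it attains $\Phi(T)\le C$ for any constant $C$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

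Together with (1), this places the threshold at $2\ln d$. The next theorem shows that the conclusion does not depend on a noise model for rounding.

**Theorem 4.3.** *For every $\varepsilon>0$ there is $C$ such that the following holds for every efficiently computable bit-width $b=b(d)$ with $C\ln d\le2^b\le d$. A randomized reduction running in time $n^{O(\log\log n)}$ produces data for which, with probability at least $0.9$,*
$$12L^2\,\mathbb E_D\,\mathcal E(HD)\le(2+\varepsilon)\ln d$$
*and*
$$12L^2\min_{R\in O(d)}\mathcal E(R)\ \begin{cases}\le1+\varepsilon&\text{if the formula is satisfiable,}\\ \ge(2-\varepsilon)\ln d&\text{otherwise.}\end{cases}$$

Both theorems rest on two propositions. The first says that a game of small value forces tails at least as heavy as Gaussian in every direction, up to a polynomial factor.

**Proposition 4.4.** *For every $\delta\in(0,1)$ there is $C_0\ge1$ with the following property. Take any projection game of value at most $\nu\le1/C_0$, and let $S\ge2$ bound both $|\mathcal C|$ and $\|z\|^2$. Let $x$ consist of any finite number of independent copies of $z$. Then for every unit vector $r$ and every $0\le t\le\nu^{-1/12}$,*
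$$\mathbb P(\langle r,x\rangle\ge t)\ \ge\ S^{-C_0}e^{-(1+\delta)t^2/2}.$$

The loss $S^{-C_0}$ does not depend on the number of blocks. It therefore becomes negligible when $K$ is large, and this is what preserves the constant $2$.

The second proposition passes from one direction to a whole matrix, whose rows may mix the blocks arbitrarily.

**Proposition 4.5.** *Fix $\delta\in(0,1/10)$ and $K\ge(C_0+23)/\delta$. Build $x$ by (2) from a coloring game of value at most $\nu\le1/C_0$, and let $\lambda=\min\{\sqrt{2\ln d},\,\nu^{-1/12}\}$. For all large $m$:*

*(a) Every invertible $T$ satisfies $\frac1d\|T^{-1}\|_F^2\ \mathbb E\|Tx\|_\infty^2\ge(1-5\delta)^2\lambda^2$.*

*(b) If $\lambda=\sqrt{2\ln d}$, then $\mathbb P\big(\|Rx\|_\infty\ge(1-5\delta)\lambda\big)=1-o(1)$, uniformly over $R\in O(d)$.*

The propositions are proved in Appendices B and C, and the theorems in Appendices D and E.

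**Remark 4.6.** These are worst-case statements. They do not say that learning a rotation is useless on a real model. They say that a guarantee of improvement needs more than the existence of a good rotation, even a perfect one. For example, independent component analysis can recover a rotated cube when the signs are independent. In our instances the signs are only pairwise independent.

## 5. Application to Polytopes

If only one flat direction is required, the symmetry of the coloring game is unnecessary. We can then use Fact 2.2 and obtain a polynomial-time reduction.

**Theorem 5.1.** *For every $\varepsilon>0$, it is NP-hard under randomized polynomial-time reductions to distinguish the following cases for rational vectors $x_1,\dots,x_N$:*
$$\min_{\|r\|=1}\max_j\langle r,x_j\rangle^2\le1\qquad\text{and}\qquad\min_{\|r\|=1}\max_j\langle r,x_j\rangle^2\ge(2-\varepsilon)\ln N .$$

Appendix F contains the proof. Let $P=\{r:|\langle r,x_j\rangle|\le1\text{ for all }j\}$. It follows that the width of $\{\pm x_j\}$ and the diameter of $P$ are hard to approximate within $\sqrt{(2-\varepsilon)\ln N}$. Maximizing a convex quadratic over $P$ is hard within $(2-\varepsilon)\ln N$.

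These factors are tight, by the rounding of Nemirovski et al. (1999). For the diameter, maximize $\operatorname{tr}X$ over $X\succeq0$ subject to $x_j^\top Xx_j\le1$. Write $X=\sum_iw_iw_i^\top$ with orthogonal $w_i$, and take $r=\sum_i\pm w_i$ with random signs. Then $\|r\|^2=\operatorname{tr}X$, and $\mathbb E\max_j\langle r,x_j\rangle^2\le2\ln(2N)+2$ as in (1).

## 6. Conclusion

RoSTE replaces its lower-level problem by a random Hadamard matrix to save computation. In the worst case, and to leading order, no efficient method does better. Three questions remain open: whether Theorem 4.1 holds with a polynomial-time reduction, whether Theorem 4.3 extends below $2^b\asymp\ln d$, and what the threshold is when small groups of coordinates have their own scales.

## A. Proof of Proposition 3.1

For $r\in\mathbb R^m$, let $r_u$ be its restriction to the labels of $u$. For $e=(u,v)$, define
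$$c_e(\tau)^2=\frac1{p_u}\sum_{a\in\pi_e^{-1}(\tau)}r_{u,a}^2,\qquad w_v(\tau)=\mathbb E[c_e(\tau)^2\mid v].$$
Write $\langle r,z\rangle=\sum_\tau Y_\tau$, with one term for each $\tau$ in Algorithm 1. Given $v$, the $Y_\tau$ are independent and symmetric, with variances $w_v(\tau)$. Hence
$$\mathbb E\langle r,z\rangle^2=\mathbb E_e\big[\|r_u\|^2/p_u\big]=\|r\|^2 .$$

Suppose labels $a(u),\tau(v)$ satisfy every constraint. For any choice of signs, $r=\sum_u\pm\sqrt{p_u}\,\mathbf e_{u,a(u)}$ is a unit vector. It has $Y_{\tau(v)}=\pm1$, and $Y_\tau=0$ for every other $\tau$. Thus $|\langle r,z\rangle|=1$.

In the coloring game, $p_u=1/|U|$, every fiber of $\pi_e$ has $2^k$ elements, and the pair $(u,v)$ determines $e$. The $3^k$ terms of $z$ therefore have disjoint supports, and $\|z\|^2=3^k2^k|U|=m$.

Now fix a proper coloring. For $g\in(S_3)^k$, permute its colors by $g_i$ in the $i$-th repetition. This gives a satisfying labeling $a_g$. For each $u$, the map $g\mapsto a_g(u)$ is a bijection onto $\Sigma_U$, because $S_3$ acts simply transitively on ordered pairs of distinct colors.

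Let $H$ be the Walsh–Hadamard matrix of order $|U|$. The $m$ vectors
$$r_{g,h}=\sum_uH_{hu}\,\mathbf e_{u,a_g(u)}$$
are orthonormal, and each has the form considered above. Take them as the rows of $R_0$. ∎

## B. Proof of Proposition 4.4

We first prove a deviation bound by Cramér's change of measure, treating large jumps separately.

**Lemma B.1.** *For $\kappa\in(0,1/10]$ there are $s_0,C$ such that the following holds for $s\ge s_0$ and $S\ge2$. Let $Y_i$ be finitely many independent symmetric variables with $\sum_i\mathbb EY_i^2=1$, $\mathbb EY_i^2\le16s^{-3}$ and $Y_i^2\le2S$. Then*
$$\mathbb P\Big(\sum_iY_i\ge(1-3\kappa)s\Big)\ge S^{-C}e^{-(1+27\kappa)s^2/2}.$$

*Proof.* Put $\ell=\kappa^2s$ and $o_i=\mathbb E[Y_i^2;\,|Y_i|>\ell]$.

**Case 1: $\sum_io_i\ge\kappa$.** Let $J=\lceil\kappa^{-2}\rceil$. For large $s$, each $o_i\le\kappa/(2J)$. We can therefore partition the indices into $J$ groups, each with $\sum o_i\ge\kappa/(2J)$.

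Within a group, $\sum\mathbb P(|Y_i|>\ell)\ge q:=\kappa/(4JS)$, so $\mathbb P(\max|Y_i|>\ell)\ge q/2$. Lévy's inequality states that $\mathbb P(\max|Y_i|>\ell)\le2\mathbb P(|\sum Y_i|>\ell)$. By symmetry, the group sum exceeds $\ell$ with probability at least $q/8$. The total therefore exceeds $J\ell\ge s$ with probability at least $(q/8)^J\ge S^{-C}$.

**Case 2: $\sum_io_i<\kappa$.** Let $Y_i'=Y_i\mathbf 1_{|Y_i|\le\ell}$ and $X=\sum Y_i'$. Given all the $|Y_i|$, the discarded sum is symmetric and independent of $X$. At the cost of a factor $2$, it suffices to treat $X$.

Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta X}$. For $0\le\theta\le4s$ and large $s$,
$$\Lambda(\theta)\ge\sum_i\ln\big(1+\tfrac12\theta^2\,\mathbb EY_i'^2\big)\ge(1-2\kappa)\theta^2/2 .$$
The concave function $\theta s-\Lambda(\theta)$ is zero and increasing at $0$, and negative at $4s$. Its maximizer $\theta\in(0,4s)$ thus satisfies
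$$\Lambda'(\theta)=s,\qquad\theta s-\Lambda(\theta)\le\frac{s^2}{2(1-2\kappa)}.$$

Tilt the law by $e^{\theta X-\Lambda(\theta)}$. The summands stay independent and $X$ has mean $s$. For $|y|\le\ell$ we have $y^2\cosh\theta y\le y^2+\ell y\sinh\theta y$. So the tilted variance is at most $1+\ell\Lambda'(\theta)\le2\kappa^2s^2$.

By Chebyshev's inequality, the event $|X-s|\le3\kappa s$ has tilted probability at least $1/2$. Its original probability is therefore at least
$$\tfrac12\exp\Big(-\frac{s^2}{2(1-2\kappa)}-12\kappa s^2\Big)\ge\tfrac12e^{-(1+27\kappa)s^2/2}.\qquad∎$$

We now prove the proposition. Fix a small $\kappa=\kappa(\delta)$. We may assume that $t$ exceeds a large constant $t_0(\delta)$, since smaller $t$ follow from the bound at $t_0$ by enlarging $C_0$. Let $r_B$ be the part of $r$ in block $B$, and use the notation of Appendix A in each block.

**Step 1: one large coefficient.** Suppose some block has $c_e(\tau)\ge2t$. The event $e_\tau=e$ has probability $1/|\mathcal C|$. On this event, $Y_\tau$ is a Rademacher sum of variance at least $4t^2$. By the Paley–Zygmund inequality, $Y_\tau\ge t$ with conditional probability at least $3/32$. The rest of $\langle r,x\rangle$ is conditionally independent and symmetric. Thus $\mathbb P(\langle r,x\rangle\ge t)\ge3/(64S)$, which suffices.

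From now on, assume $c_e(\tau)\le2t$ in all blocks.

**Step 2: no label dominates.** Fix a block. Label $v$ by a maximizer $\tau_v$ of $w_v$. Label $u$ by $a$ with probability $r_{u,a}^2/\|r_u\|^2$, and arbitrarily if $r_u=0$. Let $q_e$ be the probability that $e$ is satisfied. Then $\mathbb E_eq_e\le\nu$ and $c_e(\tau_v)^2=q_e\|r_u\|^2/p_u$. By Cauchy–Schwarz,
$$\mathbb E_v\max_\tau w_v(\tau)=\mathbb E_e\,c_e(\tau_v)^2\le2t\,\mathbb E_e\,c_e(\tau_v)\le2t\sqrt\nu\,\|r_B\|. \tag{3}$$

**Step 3: a sum of small terms.** Put $\eta=t^{-3}$, and call $B$ *large* if $\|r_B\|^2>\eta$. Then $\sum_{B\text{ large}}\|r_B\|\le\eta^{-1/2}$.

Condition on the vertices $v_B$ drawn in the large blocks. Now $\langle r,x\rangle$ is a sum of independent symmetric terms: one for each $\tau$ in each large block, and one for each remaining block. Each term has square at most $S$. For $Y_\tau$, this holds because the $\tau$-th part of $z$ is half the difference of two possible values of $z$.

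Let $W$ be the total conditional variance, and let $M=\sum_{B\text{ large}}\max_\tau w_{v_B}(\tau)$. We have $W\le S$ and $\mathbb EW=1$. By (3) and $\nu\le t^{-12}$,
$$\mathbb EM/\eta\le2t^{11/2}\sqrt\nu\le2t^{-1/2}\le\kappa/2 .$$
So $W-M/\eta$ is at most $S$ and has mean at least $1-\kappa/2$. It is therefore at least $1-\kappa$ with probability at least $\kappa/(2S)$.

On that event, $W\ge1-\kappa$ and every term has variance at most $2\eta W$. Divide the terms by $\sqrt W$ and apply Lemma B.1 with
$$s=\frac{t}{(1-3\kappa)\sqrt{1-\kappa}}\le2t .$$
For small $\kappa$ we have $(1+27\kappa)s^2\le(1+\delta)t^2$, and the proposition follows. ∎

## C. Proof of Proposition 4.5

All $o(1)$ terms refer to $m\to\infty$ with $\delta,K$ fixed, and are uniform in the matrix. Note that $\ln d=O(\ln m)$. Let $g\sim N(0,I_d)$.

The following lemma combines the smooth maximum of Chernozhukov et al. (2013) with a randomized replacement scheme in the spirit of Deng and Zhang (2020).

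**Lemma C.1.** *Take at most $d$ vectors $l_i$ with $\|l_i\|^2\le m$ and $\|l_{iB}\|^2\le m^{-8}$ in every block $B$. If the first three derivatives of $\psi$ are bounded by a constant, then*
$$\mathbb E\psi\big(\max_i\langle l_i,x\rangle\big)-\mathbb E\psi\big(\max_i\langle l_i,g\rangle\big)=o(1).$$

*Proof.* Let $\beta=\sqrt m$ and $F(w)=\beta^{-1}\ln\sum_ie^{\beta w_i}$. This is within $(\ln d)/\beta=o(1)$ of the maximum. The weights $q_i=\partial_iF$ sum to one and satisfy $q_i(w+h)\le e^{2\beta\|h\|_\infty}q_i(w)$. The third derivative of $f=\psi\circ F$ in direction $h$ is $O(\beta^2\sum_iq_i|h_i|^3)$.

Take each block independently from $x$ with probability $\zeta$, and from $g$ otherwise. Let $Z$ be the resulting vector of inner products with the $l_i$. Let $Z^{-B}$ omit block $B$, and let $A_B$ have rows $l_{iB}$. Then
$$\frac{d}{d\zeta}\mathbb Ef(Z)=\sum_B\mathbb E\big[f(Z^{-B}+A_Bx_B)-f(Z^{-B}+A_Bg_B)\big].$$

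Expand both terms around $Z^{-B}$. The terms of order at most two cancel in expectation. Since $\|A_By\|_\infty\le m^{-4}\|y\|$, the remainder for block $B$ is
$$O\Big(\beta^2m^{3/2}\sum_i\|l_{iB}\|^3\,\mathbb Eq_i(Z^{-B})\Big).$$
The omitted block has squared norm at most $2m$ with probability at least $1/2$, independently of $Z^{-B}$. Hence $\mathbb Eq_i(Z^{-B})=O(\mathbb Eq_i(Z))$.

Finally, $\sum_B\|l_{iB}\|^3\le m^{-3}$ and $\sum_iq_i=1$. So the derivative is $O(m^{-1/2})$, and we integrate over $\zeta\in[0,1]$. ∎

Scale $T$ so that $\|T^{-1}\|_F^2=d$, and let $t_i$ be its rows. If some $\|t_i\|^2>m$, then (a) follows from $\mathbb E\langle t_i,x\rangle^2=\|t_i\|^2$. So assume $\|t_i\|^2\le m$ for all $i$.

**Step 1: many separated rows.** Set to zero the columns of every block $B$ with $\sum_i\|t_{iB}\|^2>m^3$. This affects at most $d/m$ columns. By Jensen's inequality, it does not increase $\mathbb E\|Tx\|_\infty$. An orthogonal matrix is unchanged. Call the result $T'$, and from now on let $t_i$ denote its rows.

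Let $\Gamma$ be $T'T'^\top$ with its eigenvalues capped at $2$. Each singular value $\sigma$ of $T$ satisfies $\min\{\sigma^2,2\}\ge2-\sigma^{-2}$. Summing and using interlacing gives
$$\operatorname{tr}\Gamma\ge d-2d/m,\qquad0\preceq\Gamma\preceq2I,\qquad\Gamma\preceq T'T'^\top .$$
So at least $\delta d/3$ indices have $\Gamma_{ii}\ge1-\delta$. Moreover, each row of $\Gamma$ has at most $4/\delta^2$ entries exceeding $\delta$ in absolute value.

Call $B$ *heavy for $i$* if $\|t_{iB}\|^2>m^{-8}$. Discard the at most $m^{11}$ rows for which the padding block is heavy. A greedy choice now gives a set $I_0$ of at least $\delta^3d/20$ rows such that, for distinct $i,j\in I_0$,
$$\|t_i-t_j\|^2\ge\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\ge2-4\delta. \tag{4}$$

**Step 2: disjoint heavy blocks.** Let $\omega_{ij}$ be the squared norm of $t_i$ on the blocks heavy for $j$. There are at most $m^9$ such blocks, so $\sum_i\omega_{ij}\le m^{12}$.

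Keep each index of $I_0$ independently with probability $p=m^{-21}$. The expected sum of $\omega_{ij}$ over distinct kept indices is at most $p|I_0|m^{-9}$. Delete each kept $i$ whose sum over kept $j\ne i$ exceeds $m^{-8}$. This deletes at most $p|I_0|/m$ indices in expectation, so some outcome leaves at least $p|I_0|/2$ rows. Their sets of heavy blocks are pairwise disjoint.

Let $h_i$ be the part of $t_i$ on its own heavy blocks. By pigeonhole, there are $\alpha_0\ge0$ and a set $I$ of at least $dm^{-23}$ remaining rows with $\|h_i\|^2\in[\alpha_0,\alpha_0+\delta]$. For $i\in I$, write
$$t_i=h_i+c_i+l_i,$$
where $c_i$ lies on the blocks heavy for other rows of $I$, and $l_i$ lies on the blocks heavy for no row of $I$.

Since $\|c_i\|^2\le m^{-8}$ and each block of $x$ has norm at most $\sqrt m$, Hoeffding's inequality gives
$$\mathbb E\max_{i\in I}|\langle c_i,x\rangle|=o(1). \tag{5}$$
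Put $\alpha=\min\{\alpha_0,1-4\delta\}$ and $\gamma=1-4\delta-\alpha$. By (4), $\|l_i-l_j\|^2\ge2-4\delta-2(\alpha_0+\delta)-o(1)$. Hence, for distinct $i,j\in I$,
$$\|l_i-l_j\|^2\ge2\gamma. \tag{6}$$

**Step 3: the heavy parts contribute $\alpha\lambda$.** Let $I^*=\{i\in I:\langle h_i,x\rangle\ge\alpha\lambda\}$. The events $i\in I^*$ are independent. Proposition 4.4, with $S=m$ and $t=\sqrt\alpha\,\lambda$, gives each of them probability at least $m^{-C_0}d^{-(1+\delta)\alpha}$. If $\alpha=0$, this follows from symmetry instead.

Since $m^{C_0+23}\le d^\delta$, we get $\mathbb E|I^*|\ge d^{\gamma+2\delta}$. By Chebyshev's inequality, $|I^*|\ge d^{\gamma+\delta}$ with probability $1-o(1)$.

**Step 4: the light parts contribute $\gamma\lambda$.** Condition on the heavy blocks, and suppose $|I^*|\ge d^{\gamma+\delta}$. The joint law of the $\langle l_i,x\rangle$ is unchanged. By (6) and the Sudakov–Fernique comparison with independent $N(0,\gamma)$ variables,
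$$\mathbb E\max_{i\in I^*}\langle l_i,g\rangle\ge(1-o(1))\sqrt{2\gamma(\gamma+\delta)\ln d}\ge\gamma\lambda .$$
Lemma C.1 with $\psi(y)=y$ transfers this bound to $x$, up to $o(1)$.

We also have
$$\|T'x\|_\infty\ge\max_{i\in I}|\langle h_i+l_i,x\rangle|-\max_{i\in I}|\langle c_i,x\rangle| .$$
Combining this with Step 3 and (5) gives
$$\mathbb E\|Tx\|_\infty\ge(\alpha+\gamma-o(1))\lambda=(1-4\delta-o(1))\lambda .$$
Part (a) follows by Jensen's inequality.

For (b), the matrix is orthogonal, so $T'=T$ and $\|l_i\|\le1$. The Gaussian maximum then has variance at most $1$, and it exceeds $(\gamma-\delta/3)\lambda$ with probability $1-o(1)$. Lemma C.1, with $\psi$ a smooth step of unit width, shows that $\max_{i\in I^*}\langle l_i,x\rangle\ge(\gamma-\delta/2)\lambda$ with probability $1-o(1)$. Step 3 and (5) finish the proof. ∎

## D. Proof of Theorem 4.1 and Corollary 4.2

Fix a small $\delta=\delta(\varepsilon)$, and take $K$ as in Proposition 4.5. Use Fact 2.1 with an even $k=\Theta(\ln\ln n)$. Then $d=n^{O(\ln\ln n)}$ and $\ln d=O(k\ln n)$. A large enough constant in $k$ ensures $\rho^k\le(2\ln d)^{-6}$, so that $\lambda=\sqrt{2\ln d}$. The data are integral because $|U|$ is a perfect square.

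If the formula is satisfiable, apply $R_0$ to each block and the identity to the padding. This proves part 1.

Otherwise Proposition 4.5(a) applies, and it remains to pass from expectations to samples. Since $\Phi$ is invariant under scaling, normalize the largest row norm of $T$ to $1$. Then $f_T(x)=\|Tx\|_\infty^2$ lies in $[0,d]$ and has mean at least $1$.

Moving each row by at most $d^{-2}$ within the unit ball changes $f_T$ by at most $2/d$. A net at this resolution has at most $(3d^2)^{d^2}$ matrices. For each of them, Hoeffding's inequality with $N=d^5$ bounds the probability of a sampling error above $\delta$ by $2e^{-2\delta^2d^3}$. Thus, with probability $1-o(1)$, every invertible $T$ satisfies
$$\Phi(T)\ge(1-2\delta)(1-5\delta)^2\,2\ln d .$$
This proves part 2.

For the corollary, run the reduction with $\varepsilon/2$, run the algorithm, and accept if its output has $\Phi(T)\le(2-\varepsilon)\ln d$. This decides 3SAT with bounded error.

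For the last assertion, take $k$ to be a large constant. The reduction then runs in polynomial time. The lower bound in part 2 becomes $(1-2\delta)(1-5\delta)^2\rho^{-k/6}$, which exceeds $C$. ∎

## E. Proof of Theorem 4.3

Use the same $x$ as in Appendix D, but draw the data from $x+\varrho g$, where $\varrho=\delta/\sqrt{\ln d}$. Put $\lambda=\sqrt{2\ln d}$ and $s_*=\lambda/L$. By choosing $C$ large, we can make $\varrho/s_*$ exceed any given constant.

**One coordinate.** For $\xi\sim N(0,1)$ and $a\in\mathbb R$, let $\Delta(a,s)=\mathbb E\operatorname{dist}(a+\varrho\xi,s\mathbb Z)^2$. The Fourier series of the squared distance gives
$$|\Delta(a,s)-s^2/12|\le(s^2/6)\,e^{-2\pi^2\varrho^2/s^2}.$$
For $s\le5s_*$, the right side is at most $\delta s^2/12$.

For every $s$, unimodality of the Gaussian density gives $\mathbb P(\operatorname{dist}\le u)\le3u/\min\{s,\varrho\}$. Taking $u=\min\{s,\varrho\}/12$ shows that $\Delta\ge\min\{s,\varrho\}^2/192$. For $s>5s_*$, this is at least $s_*^2/12$. Therefore, for all $a$ and $s>0$,
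$$\frac{1-\delta}{12}\min\{s,s_*\}^2\ \le\ \Delta(a,s)\ \le\ \frac{1+\delta}{12}s^2+\frac{s^2}4\mathbf 1_{s>5s_*}. \tag{7}$$

**All coordinates.** Fix $R\in O(d)$ and let $y=R(x+\varrho g)$. Given $x$, its coordinates are independent Gaussians. Let $s=s(y)$, and let $s_i$ be the scale computed without coordinate $i$.

We have $s_i=s$ except at the largest coordinate, where $s_i\le s$ and the rounding error is zero. Hence
$$0\le\sum_i\operatorname{dist}(y_i,s_i\mathbb Z)^2-\|Q(y)-y\|^2\le s^2/4 .$$
Apply (7) to each $y_i$, conditionally on $x$ and the other coordinates. Write $P=\|y\|_\infty$, and note that $\mathbb EP^2\le2d$. The quantity $\bar{\mathcal E}(R)=\frac{12L^2}{d}\mathbb E\|Q(y)-y\|^2$ then satisfies
$$(1-\delta)\big(1-\tfrac1d\big)\,\mathbb E\min\{P,\lambda\}^2-6\ \le\ \bar{\mathcal E}(R)\ \le\ (1+\delta)\,\mathbb EP^2+3\,\mathbb E[P^2;\,P>5\lambda].$$

This gives the three required bounds in expectation.

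- **Satisfiable formula.** The rotation of Theorem 4.1 has $P\le1+\varrho\|Rg\|_\infty$. Hence $\bar{\mathcal E}(R)\le1+O(\delta)$.
- **Unsatisfiable formula.** By Proposition 4.5(b), $P\ge(1-6\delta)\lambda$ with probability $1-o(1)$. Hence $\bar{\mathcal E}(R)\ge(2-O(\delta))\ln d$ for every $R$.
- **Random Hadamard rotation.** Over $D$ and $g$, each $y_i$ is sub-Gaussian with variance proxy $1+\varrho^2$. Hence $\mathbb E_D\bar{\mathcal E}(HD)\le(2+O(\delta))\ln d$.

**Sampling.** We have
$$\|Q(y)-y\|=\min\big\{\|y-s(y)n\|:\ n\in\mathbb Z^d,\ \|n\|_\infty\le L\big\},$$
so this function is $(1+\sqrt d)$-Lipschitz. Condition the data on having squared norm at most $4d$, which fails with exponentially small probability. Round them to sufficiently fine inverse-polynomial precision. Since $L\le d$, these changes affect $\bar{\mathcal E}$ by $o(1)$, uniformly in $R$.

The summands are now polynomially bounded and polynomially Lipschitz in $R$. A net of $O(d)$ with $e^{O(d^2\ln d)}$ elements and Hoeffding's inequality show that $\operatorname{poly}(d)$ samples give
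$$\sup_R\big|12L^2\mathcal E(R)-\bar{\mathcal E}(R)\big|\le\delta$$
with probability $1-o(1)$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

## F. Proof of Theorem 5.1

Apply Algorithm 1 to a game from Fact 2.2 with $c=7$. Let $S=n^{O(1)}$ bound $n$, $m$, $|\mathcal C|$ and $\|z\|^2$. Fix a small $\delta$ and an integer $K\ge(C_0+2)/\delta$. Draw $N=S^K$ independent copies $x_j$ of $z$.

If the value is $1$, Proposition 3.1 gives a unit vector $r$ with $|\langle r,x_j\rangle|=1$ for all $j$.

Otherwise the value is at most $(2\ln N)^{-6}$ for large $n$. Put $t^2=2(1-3\delta)\ln N$. By Proposition 4.4, every unit vector $r$ satisfies
$$\mathbb P(\langle r,z\rangle\ge t)\ge S^{-C_0}N^{-1+2\delta}\ge N^{-1+\delta}.$$
Take a $(1/S)$-net of the sphere with at most $(3S)^S$ points. The probability that some net point has $\max_j\langle r,x_j\rangle<t$ is at most $(3S)^Se^{-N^\delta}$. This is $o(1)$ because $N^\delta\ge S^2$. Outside this event, every unit vector satisfies $\max_j\langle r,x_j\rangle\ge t-S^{-1/2}$.

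Rounding the vectors to rationals and rescaling changes the gap by a factor $1+o(1)$. So does appending the $m$ standard basis vectors, which makes the polytope of Section 5 bounded. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎
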